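# Catalyst Acceleration without Randomness: the Price Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalyst accelerates any linearly convergent method, at the cost of a logarithmic factor. A randomized outer loop is known to remove this factor. We study how much of it a deterministic outer loop must pay. Let $\sqrt Q$ be the order of the number of exact proximal steps needed to reach a given accuracy. We prove that every deterministic scheme needs $\Omega(\sqrt{Q\log^* Q})$ calls to its inner solver, whatever its extrapolation rule, warm starts and stopping criteria. The bound holds when the scheme sees exact function values. Without function values, it holds even when all sub-problems have condition number two. Randomness is therefore necessary for optimal black-box acceleration. We also show that the iterated logarithm is the right scale: nesting Catalyst inside itself gives a deterministic scheme with $\sqrt Q\,2^{O(\log^*Q)}$ calls.

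## 1. Introduction

Consider the minimization of a closed convex function $f$, starting from a point $x_0$ at distance at most $R$ from a minimizer. Suppose that a method $\mathcal M$ converges linearly on the regularized problems

$$\min_z\ \Big\{h_y(z)\triangleq f(z)+\frac\kappa2\|z-y\|^2\Big\}.\tag{1}$$

If $\mathcal M$ solved (1) exactly, the accelerated proximal point algorithm of Güler (1992) would reach accuracy $\varepsilon$ after $O(\sqrt Q)$ calls, where $Q\triangleq\kappa R^2/\varepsilon$. In general a call only reduces the error by a constant factor. Catalyst (Lin, Mairal and Harchaoui, 2018) combines warm starts with stopping criteria and needs $O(\sqrt Q\log Q)$ such calls. Its authors suggested that the extra factor might be unavoidable for a generic scheme.

The outer loop of Catalyst is deterministic, but it leaves much room for design. One could extrapolate from the whole history, predict the next proximal point more accurately, compare candidates by their function values, or return to old sub-problems and refine them. We ask how small the overhead can be made when all of this is allowed.

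We show that it cannot be made bounded, and that it is governed by $\log^*Q$, the number of times the logarithm must be applied to $Q$ to obtain a number at most one. The optimal overhead lies between $c\sqrt{\log^*Q}$ and $2^{O(\log^*Q)}$.

Section 2 defines the model. Section 3 constructs an adversarial inner solver, and Section 4 derives the lower bound. Section 5 gives the upper bound, and Section 6 concludes.

### 1.1 Related Work

The logarithmic overhead appears in Catalyst and in the independent work of Frostig et al. (2015). The closest work to ours is RECAPP (Carmon et al., 2022). It removes the overhead by using a multilevel Monte Carlo estimator of the proximal point, following Asi et al. (2021). Section 4.3 of the RECAPP paper leaves open whether its randomization is needed. Our lower bound applies to its oracle and shows that it is.

Monteiro and Svaiter (2013) tolerate a constant relative error when an exact gradient is available at the approximate solution, and Ivanova et al. (2021) use this within Catalyst. A black-box solver does not supply that gradient. Our upper bound uses their outer loop together with the recursive regularization of Allen-Zhu (2018) and Lan, Ouyang and Zhang (2023).

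Lower bounds are known for oracles of fixed precision. Devolder, Glineur and Nesterov (2014) show that fast methods accumulate errors. Vasin and Gasnikov (2026) show that a fixed relative error in the gradient rules out the rate $O(1/T^2)$. Here the scheme chooses the precision. Each further digit costs only $O(1)$ calls, and warm starts carry digits from one sub-problem to the next.

We use the resisting-oracle method of Nemirovski and Yudin (1983). Passing to smooth objectives by infimal convolution follows Guzmán and Nemirovski (2015).

### 1.2 Overview of the Argument

The classical hard function is a maximum of $N$ affine functions, each with its own direction. A minimizer must move along all $N$ directions. We make the function harder by bringing its minimizer closer.

**Hidden common slopes.** If many pieces share a tiny slope along one extra direction, a minimizer can lower them all at once. This slope can be added after the fact, provided the scheme has not examined those pieces too precisely.

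**Guards.** The scheme could examine many pieces at once, by solving accurately one sub-problem at which all of them are active. We cover such ties with additional pieces, called guards, which take many calls to wear down.

**Competition between scales.** The construction is repeated at $J\asymp\log^*N$ scales. In each round, the Lagrange multipliers of the new guards have a bounded sum over all scales. Some scale therefore receives only $O(1/J)$ on average, and the minimizer exploits that scale.

Table 1 summarizes the resulting complexities.

| Outer loop | Randomized | Calls to $\mathcal M$ |
|---|---|---|
| Catalyst | no | $O(\sqrt Q\log Q)$ |
| RECAPP | yes | $O(\sqrt Q)$ in expectation |
| Nested Catalyst (Theorem 10) | no | $\sqrt Q\,2^{O(\log^*Q)}$ |
| Any scheme (Theorem 8) | no | $\Omega(\sqrt{Q\log^*Q})$ |

*Table 1: Complexity with an inner solver as in Definition 1.*

## 2. Inner Solvers and Deterministic Schemes

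Let $p(y)$ be the minimizer of (1) and $F(y)$ its minimum value. The Moreau envelope $F$ is convex and $\kappa$-smooth, with $\nabla F(y)=\kappa(y-p(y))$. It has the same minimizers and the same minimum $f^*$ as $f$.

**Definition 1 (Inner solver).** Let $\theta\in(0,1)$. A *$\theta$-solver* for $f$ maps a center $y$ and a warm start $w$ to a point $z=\mathcal M(y,w)$ such that

$$h_y(z)-F(y)\le\frac{\theta^2\kappa}{2}\|w-p(y)\|^2.\tag{S}$$

By strong convexity, (S) implies

$$\|z-p(y)\|\le\theta\|w-p(y)\|,\qquad h_y(z)-F(y)\le\theta^2\big(h_y(w)-F(y)\big).\tag{2}$$

A $\theta$-solver thus has the linear convergence required by Catalyst. For $\theta^2\le1/8$ it also satisfies Definition 1 of Carmon et al. (2022). A lower bound under (S) therefore applies to both frameworks.

**Definition 2 (Deterministic scheme).** A scheme knows $x_0,\kappa,\theta,R,T$ and the dimension. It makes $T$ calls $(y,w)$, each of which returns $z=\mathcal M(y,w)$ and the values $f(y),f(w),f(z)$. Each call, and the output $\hat x$, is an arbitrary function of the previous answers.

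The scheme has no other access to $f$. In particular, it cannot bypass $\mathcal M$ by evaluating gradients.

## 3. A Resisting Solver

We normalize $\kappa=1$ and $x_0=0$, and build $f$ while answering calls $(y_t,w_t)$ in rounds $t=0,\dots,N-1$.

**Parameters.** Fix an integer $J\ge1$ and set

$$\beta=\frac\theta4,\qquad \rho_k=\Big(\frac34\Big)^k,\qquad \xi_k=\frac{\rho_k}{1200},\qquad \nu_m=\frac{\rho_J\,\beta^m}{2J+2}.$$

Let $n_0=1$. For $1\le j\le J$, let $n_j$ be a multiple of $n_{j-1}$ such that

$$n_j\,\eta_j^2\ge(J+1)^2(3/2)^J,\qquad\text{where }\eta_j\triangleq\nu_{50n_{j-1}+1}.\tag{3}$$

The number of rounds is $N=n_J$.

A *fresh direction* is a unit vector orthogonal to all earlier fresh directions and to all points submitted so far. Let $E_t$ be the span of the points submitted in rounds $0,\dots,t$ and of the fresh directions of rounds $0,\dots,t-1$.

**Blocks.** For each $j,k\ge0$ with $j+k\le J$, cut the rounds into consecutive intervals of length $n_j$. These are the *blocks* of *level* $j$ and *stream* $k$. Blocks of level $0$ are *leaves*, and the unique block of level $J$ is the *root*. The *children* of a block of level $j\ge1$ are the blocks of level $j-1$ and of the same stream that it contains.

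In round $t$, a block is *live* if it contains $t$, *finished* if it ended before $t$, and *started* in either case.

The started children $b$ of a block occupy adjacent closed intervals $I_b$ of the real line, in chronological order. We call their union the *row* of the block. We write $d(b,c)$ for the distance between $I_b$ and $I_c$, and $d(b,*)$ for the distance from $I_b$ to the right end of the row.

**Functions.** Every started block $B$ has a convex polyhedral function $\phi_B$, which evolves while $B$ is live. Every child $b$, and also the root, has a convex *tilt* $a_b$, initially zero. We write $\psi_b=\phi_b+a_b$.

The leaf of stream $k$ at round $t$ consists of one term,

$$-\rho_kt+\sigma\langle e,x\rangle,\tag{4}$$

with its own slope $\sigma>0$ and fresh direction $e$.

For a block $B$ of level $j\ge1$ and stream $k$, the function $\phi_B$ is a maximum of terms of two kinds. There is a *child term* $\psi_b$ for each started child. There is also one *guard* for each round $t$ of $B$, so far, in which $B$ had a finished child:

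$$\max_{(b,c)}\ \tfrac12\big[\psi_b(x)+\psi_c(x)+d(b,c)\big]+\sigma\langle e,x\rangle.\tag{5}$$

Here $b$ ranges over the finished children, and $c$ is a later started child or the symbol $*$. We set

$$\psi_*=\phi_C-\rho_kt/4,$$

where the *companion* $C$ is the block of level $j-1$ and stream $k+1$ that is live in round $t$. The companion stands in for the children that have not yet started.

Each guard has its own $\sigma$ and $e$. Its pairs, distances, tilts, companion and value of $t$ are frozen when it is created. The functions $\phi_b,\phi_c,\phi_C$ inside it are not frozen.

After the last round, the objective is

$$f=\max\{\psi_{\rm root},\,-2N\}.$$

**Pieces and walks.** Expanding all maxima writes each of these functions as a maximum of affine functions, called its *pieces*. A piece of $\psi_{\rm root}$ defines a random walk from the root to a leaf. The walk follows the term that the piece selects. At a guard, it moves to one of the two members of the selected pair by a fair coin, where $*$ stands for $C$.

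The slope of the piece is the expected sum of the slopes of the tilts and linear forms met by the walk. All slopes have nonnegative coordinates along the fresh directions. Once the walk enters a finished block, it meets no further live block.

> **Algorithm 1: round $t$ of the resisting solver**
>
> 1. Start the blocks that begin at $t$. The interval of a new child is the right endpoint of its parent's row, or $\{0\}$ for a first child. Create the leaves (4) and guards (5) of this round, called the *new terms*. Their *drop* is $\omega=\rho_k/2$ for a leaf and $\omega=\xi_k$ for a guard. In each new term, provisionally replace $\sigma\langle e,x\rangle$ by $-\omega$.
> 2. Let $b$ be the root or a started child of a live block, and suppose it was used (see step 3) in $m-1$ earlier rounds. Add the *hinge* $\nu_m\max\{\langle u,x\rangle,-1\}$ to $a_b$, with its own fresh direction $u$.
> 3. Compute the proximal point $\bar z$ of the provisional $\psi_{\rm root}$ at $y_t$. Write $y_t-\bar z$ as the mean slope of a random piece that is active at $\bar z$. The *weight* $\gamma$ of a term is the probability that the walk of this random piece passes through it. A child of a live block is *used* if its child term has positive weight. The root is always used, with weight one. Remove the hinges just added to unused children.
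> 4. For a new term with $\gamma>0$, set $\sigma=\sqrt{\omega/\gamma}$. Give the other new terms slopes so large that together they satisfy $\sum\sigma^{-2}\le\min\{(2/3)^J,(\beta\nu_{t+1}/5)^2\}$. Return
> $$z_t=\bar z-\sum_{\text{new terms}}(\omega/\sigma)\,e,$$
> with the values of $\psi_{\rm root}$ at $y_t,w_t,z_t$.
> 5. In each block $B$ of stream $k$ that received a guard, shrink a segment of the row of length at most $2\xi_k$ to a point, so that all started children satisfy
> $$\tfrac12\big[\psi_b(z_t)+\psi_c(z_t)+d(b,c)\big]\le\phi_B(z_t).\tag{6}$$
> Then, in every live non-leaf block of stream $k$, extend the interval of the live child to the right by $\rho_k/8$.
> 6. For each block $B$ of level $j\ge1$ that ends at $t$, call a child *exposed* if it or one of its neighbors has an interval of length zero, or if it was used more than $50n_{j-1}$ times. Take a fresh direction $u_B$ and add $\eta_j\langle u_B,x\rangle$ to the tilt of every unexposed child.

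**Lemma 3 (The rounds are well defined).** *The direction of a hinge added in step 2 satisfies $\langle u,z_t\rangle=-\gamma\nu_m$, where $\gamma$ is the weight of the corresponding child term or root. After step 4, every term takes at $z_t$ its provisional value at $\bar z$. The segment required in step 5 exists.*

*Proof.* The direction $u$ occurs in no guard, since the guards were created first. It is also orthogonal to $y_t$. Hence $|\langle u,\bar z\rangle|\le\nu_m<1$, only the linear branch of the hinge is active, and $\langle u,\bar z\rangle=-\gamma\nu_m$. In particular, the removed hinges vanish at $\bar z$. Since $\sigma\langle e,z_t\rangle=-\omega$ for every new term, the second claim follows.

For the third claim, let $\Delta_b=\phi_B(z_t)-\psi_b(z_t)\ge0$. The new guard is at most $\phi_B$, and the new hinges are nonpositive at $z_t$. Therefore

$$d(b,c)\le\Delta_b+\Delta_c+2\xi_k.$$

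The intervals $I_b$, each enlarged by $\Delta_b+\xi_k$ on both sides, thus intersect pairwise. They have a common point $\pi$. Shrink $[\pi-\xi_k,\pi+\xi_k]$ to a point. Each $I_b$ is then within distance $\Delta_b$ of that point, which gives (6). ∎

## 4. Complexity Analysis

We first check that the answers are valid for the final objective. We then bound the distance to its solution set and combine the two results.

### 4.1 Validity of the Answers

**Lemma 4 (Few children are exposed).** *At most a fraction $0.08$ of the children of a block are exposed. In any round, at most two of its unexposed children are used.*

*Proof.* Let the block have level $j$, stream $k$ and $M=n_j/n_{j-1}$ children. Each child receives a total length $\rho_kn_{j-1}/8$, while step 5 removes at most $2\xi_kn_j$ from the row. At most $16M/1200$ children therefore end with length zero. Together with their neighbors, they form a set $Z$ of size at most $0.04M$.

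A used child satisfies $\psi_b(z_t)=\phi_B(z_t)$. By (6), the children used in one round are then at mutual distance zero. If the first and last of them are not neighbors, all children between them have length zero. These children are finished, so their length stays zero, and every child used in that round belongs to $Z$.

Thus each round uses at most two children outside $Z$. At most $2n_j/(50n_{j-1})=0.04M$ of those children are used more than $50n_{j-1}$ times. ∎

**Lemma 5 (Reported values are final).** *Let $x\in E_t\cup\{z_t\}$. After round $t$:*

*(a) every block $B$ of stream $k$ that contains $t$ satisfies $\phi_B(x)\ge-\rho_k(t+1)$, and $\psi_{\rm root}(x)\ge-(t+1)$;*

*(b) the values at $x$ of $\psi_{\rm root}$, and of $\phi_B$ for every started block $B$, never change again.*

*Proof.* For (a), follow the live children down to a leaf. Its value is at least $-\rho_kt-\rho_k/2$. At most $J+1$ tilts are added along the way. Each is at least $-\sum_{m\ge1}\nu_m\ge-\rho_J/(2J+2)$ at $x$, because the directions chosen in step 6 of this round are orthogonal to $x$.

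For (b), we have $E_t\cup\{z_t\}\subset E_{t+1}$, so it suffices to consider round $t+1$. Its fresh directions are orthogonal to $x$. Hence tilts keep their values at $x$, and a block of stream $k$ that starts in that round has value $-\rho_k(t+1)$.

We proceed by induction on the level. Let $B$ have stream $k$, and let $\Phi$ be the value of $\phi_B(x)$ after round $t$. By induction, the old terms of $B$ keep their values. A new child has value at most $\Phi$ by (a). It remains to bound each pair of the new guard by $\Phi$.

- *Pairs $(b,*)$ where $b$ ended at $t$.* Then $d(b,*)=0$. The companion is new, so $\psi_*(x)=-\rho_k(t+1)\le\Phi$. Also $\psi_b(x)\le\Phi$.
- *Other pairs $(b,*)$.* Compare with the same pair in the guard of round $t$. The value $\psi_b(x)$ has not increased, since the hinges of round $t$ are nonpositive at $x$. The value $\phi_C(x)$ has not increased either, by (a) if the companion was replaced. The constant in $\psi_*$ has decreased by $\rho_k/4$, and $d(b,*)$ has increased by at most $\rho_k/8$. The pair has therefore decreased by at least $\rho_k/16\ge\xi_k$. The linear form of the old guard is at least $-\xi_k$ at $x$, so the new pair is at most $\Phi$.
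- *Pairs $(b,c)$ where $c$ starts at $t+1$.* The companion starts in the same round, so this pair has the same value as $(b,*)$.
- *Other pairs $(b,c)$.* If $x=z_t$, use (6). If $x\in E_t$, the pair is bounded by the guard of round $t$, since $d(b,c)$ has not increased. ∎

The later changes to the tilts do move the earlier proximal points. We now show that they move by only a small fraction of the error of the warm start.

**Proposition 6 (The answers satisfy (S)).** *For the final objective $f$ and every round $t$, the reported values are correct and $z_t$ satisfies (S) for $(y_t,w_t)$. Moreover, $F(y_t)\ge-N$.*

*Proof.* By Lemma 5, $f=\psi_{\rm root}\ge-N$ at $y_t,w_t,z_t$, and the two functions coincide near $z_t$. Define

$$s^2=\sum(\gamma\nu_m)^2,$$

where the sum is over the root and the children used in round $t$. The root alone gives $s\ge\nu_{t+1}$. Both $w_t$ and $y_t$ are orthogonal to the new hinge directions, so Lemma 3 gives

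$$\|w_t-z_t\|\ge s,\qquad\|y_t-z_t\|\ge s.\tag{7}$$

Let $g$ be the mean slope of the random piece of step 3, once step 4 has fixed the slopes. Then

$$r\triangleq g+z_t-y_t=\sum_{\text{new terms}}(\gamma\sigma-\omega/\sigma)\,e.$$

The terms of positive weight cancel, so $\|r\|\le\beta s/5$.

Extend the random piece to a piece of the final $\psi_{\rm root}$ by selecting the linear branch of each later hinge. All later additions vanish at $z_t$, so the piece is still active there by Lemma 5. Write its mean slope as $g+\tau$.

Tilts inside guards are frozen, and so are the tilts of the children of finished blocks. Only the root and the children used in round $t$ therefore contribute to $\tau$. Consider one of them, with weight $\gamma$, for which round $t$ is the $m$-th use.

- Its later hinges contribute $\gamma\nu_{m+1},\gamma\nu_{m+2},\dots$, along directions that it shares with no other contribution.
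- If it is an unexposed child of a block $B$ of level $j$, it also contributes $\gamma\eta_j$ along $u_B$. In that case $m\le50n_{j-1}$, so $\eta_j\le\beta\nu_m$.

By Lemma 4, at most two contributions share the same $u_B$. Hence

$$\|\tau\|^2\le\Big(\frac{\beta^2}{1-\beta^2}+2\beta^2\Big)s^2\le(1.8\,\beta s)^2.$$

The vector $r+\tau$ is thus a subgradient of $h_{y_t}$ at $z_t$, of norm at most $2\beta s$. Strong convexity gives

$$\|z_t-p(y_t)\|\le2\beta s,\qquad h_{y_t}(z_t)-F(y_t)\le2\beta^2s^2.$$

With (7), the first bound yields $\|w_t-p(y_t)\|\ge s/2$. The second then gives (S), since $8\beta^2=\theta^2/2$. Finally, $F(y_t)\ge f(z_t)+s^2/2-2\beta^2s^2\ge-N$. ∎

### 4.2 Distance to the Solution Set

For the classical chain of $N$ pieces, a vector along which every piece has slope at least one has squared norm of order $N$. The next result saves a factor $J+1$.

**Proposition 7 (A short common direction).** *Let $A=42000$. For every block $B$ of level $j$ and stream $k$, there is a nonnegative combination $v$ of fresh directions such that $\langle g,v\rangle\ge1$ for the slope $g$ of every piece of the final $\phi_B$, and*

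$$\|v\|^2\le A\Big(\frac23\Big)^k\frac{n_j}{j+1}.$$

*Proof.* We first bound the weights in a single round. At each guard of a live block, the walk enters a finished block with probability at least $1/2$. To reach a live block of stream $k$, it must pass at least $k$ guards without doing so.

The live leaf of stream $k$ therefore has weight at most $2^{-k}$. The new guards of stream $k$, *summed over all levels*, have weight at most $\sum_{m\ge k}2^{-m}=2^{1-k}$. By step 4, in every round,

$$\sigma_{\text{leaf of stream }k}^{-2}\le2\Big(\frac23\Big)^k,\qquad\sum_{\text{new guards of stream }k}\sigma^{-2}\le2401\Big(\frac23\Big)^k.\tag{8}$$

We now use induction on $j$. For a leaf, take $v=e/\sigma$. For $j\ge1$, put $U=(2/3)^kn_j/(j+1)$. Let $\mathcal B_i$ be the set of blocks of level $i$ and stream at least $k$ whose rounds lie in $B$.

There are at least $(j+1)/3$ levels $i$ with $(j+1)/2\le i\le j$. By (8), for one of them the guards of the blocks in $\mathcal B_i$ satisfy $\sum\sigma^{-2}\le9\cdot2401\,U$. Fix this $i$, and let $v$ be the coordinatewise maximum of the following vectors:

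- $e/\sigma$, for each guard of a block in $\mathcal B_i$;
- $u_{B'}/\eta_i$, for each $B'\in\mathcal B_i$;
- the vector given by the induction hypothesis, for each exposed child of a block in $\mathcal B_i$.

A piece of a block in $\mathcal B_i$ selects a guard, an unexposed child or an exposed child. All coordinates are nonnegative, so in each case its slope $g$ satisfies $\langle g,v\rangle\ge1$. The slope of a piece of $\phi_B$ is a convex combination of such slopes plus a nonnegative vector, so it satisfies the same inequality.

The squared norm of $v$ is at most the sum of the squared norms of the listed vectors. The first family contributes at most $21609\,U$. By (3), the second contributes at most $Jn_j/(n_i\eta_i^2)\le U$. By Lemma 4, the third contributes at most

$$\sum_{k'\ge k}A\Big(\frac23\Big)^{k'}\frac{0.08\,n_j}{i}\le0.48\,AU.$$

The total is at most $AU$. ∎

### 4.3 Global Lower Bound

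**Theorem 8 (Lower bound for deterministic schemes).** *For every $\theta\in(0,1)$ there is $T_0$ with the following property. Let $T\ge T_0$, and let the dimension be at least $T^3$. For every deterministic scheme making $T$ calls, there are a convex polyhedral $f$, with a minimizer within distance $R$ of $x_0$, and a $\theta$-solver for $f$, such that*

$$f(\hat x)-f^*\ \ge\ 10^{-6}\,\frac{\kappa R^2\log^*T}{T^2}.$$

*In particular, accuracy $\varepsilon$ requires $\Omega(\sqrt{Q\log^*Q})$ calls.*

*Proof.* Take $J=\lceil0.7\log^*T\rceil$. The smallest lengths allowed by (3) satisfy $n_j\le e^{Kn_{j-1}}$ with $K=O(J+\log(4/\theta))$. Then $2Kn_j\le e^{2Kn_{j-1}}$, so $\log^*n_J\le J+\log^*(2K)$. For large $T$ this implies $n_J\le T$.

Replace $n_J$ by the smallest multiple $N$ of $n_{J-1}$ that exceeds $T$. Condition (3) still holds, and $N\le2T$. Translate and rescale so that $x_0=0$, $\kappa=1$ and $R^2=4AN^3/(J+1)$.

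We may assume that the scheme never repeats a call. Answer its calls with Algorithm 1, then submit $(\hat x,\hat x)$ in the remaining rounds. This requires $O(J^2N^2)\le T^3$ dimensions. Define $\mathcal M$ by the given answers on the calls of the scheme, and by $\mathcal M(y,w)=p(y)$ elsewhere. By Proposition 6, this is a $\theta$-solver that reproduces the run, and $f(\hat x)\ge F(\hat x)\ge-N$.

By Lemma 5, $\psi_{\rm root}(0)=0$, so every piece is nonpositive at the origin. Let $v$ be given by Proposition 7 for the root. Then $\psi_{\rm root}(-2Nv)\le-2N$. Thus $f^*=-2N$, attained at the point $-2Nv$, whose norm is at most $R$. Finally,

$$f(\hat x)-f^*\ge N=\frac{(J+1)R^2}{4AN^2}\ge\frac{0.7\,R^2\log^*T}{16A\,T^2}\ge10^{-6}\frac{R^2\log^*T}{T^2}.\qquad∎$$

Neither smoothness nor strong convexity removes the obstruction.

**Corollary 9 (Smooth and strongly convex objectives).** *Let $T$ be sufficiently large and the dimension at least $T^3$.*

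1. *For schemes that do not receive function values, Theorem 8 holds for a convex $\kappa$-smooth objective, with half the constant.*
2. *Let $\mu>0$ satisfy $q\triangleq\mu/(\mu+\kappa)\le10^{-6}\log^*T/T^2$. For every deterministic scheme making $T$ calls, there are a $\mu$-strongly convex objective and a $\theta$-solver for which the final gap is at least one third of the initial gap. Dividing the gap by four thus requires $\Omega\big(\sqrt{q^{-1}\log^*(1/q)}\big)$ calls.*

*Proof.* For the first claim, build $f$ with parameters $\kappa/2$ and $\theta/\sqrt2$, and let $p,F$ refer to $\kappa/2$. Present to the scheme the Moreau envelope $\tilde f$ of $f$ with parameter $\kappa$. Its proximal point at $y$, with parameter $\kappa$, is $(y+p(y))/2$.

Answer the call $(y,w)$ by $\big(y+\mathcal M(y,2w-y)\big)/2$. By (2), this contracts the distance to the proximal point by $\theta/\sqrt2$. The sub-problem is $2\kappa$-smooth, so (S) follows. Moreover $\tilde f(\hat x)\ge F(\hat x)$, and the proof of Theorem 8 bounds $F(\hat x)$ from below.

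For the second claim, build $f$ with parameter $\kappa+\mu$, normalized to one, and present $f_\mu=f+\frac\mu2\|\cdot\|^2$. Up to a constant, its sub-problem at $y$ is the sub-problem of $f$ at $\kappa y$. The assumption gives $\mu R^2\le N$, so $\min f_\mu\le-3N/2$. Since $f_\mu(0)=0$ and $f_\mu(\hat x)\ge-N$, the claim follows. ∎

## 5. Nested Catalyst

We now show that the factor $\sqrt{\log^*Q}$ cannot be replaced by $\log\log Q$, or by any fixed iterate of the logarithm. The idea is to compute accurate gradients only once in every $\log Q$ calls or so, and to fill the time between them with the same scheme on a smaller problem.

**Theorem 10 (Upper bound for deterministic schemes).** *For fixed $\theta$ and every $Q\ge1$, there is a deterministic scheme that reaches accuracy $\varepsilon$ with $\sqrt Q\,2^{O(1+\log^*Q)}$ calls, for every closed convex $f$ and every $\theta$-solver. It uses no function values.*

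*Proof.* By repeating calls, we may assume $\theta\le1/2$. Call $H$ *admissible with parameter $\mu>0$* if, up to a constant, $H=F+\frac\mu2\|\cdot-c\|^2$ with $c$ known. Write $x_H^*$ for its minimizer.

**Accurate gradients.** We have $\nabla H(x)=\kappa(w-p(x))$ for $w=x+\mu(x-c)/\kappa$. Let $z$ be the result of $m$ successive calls with center $x$, starting from $w$. By (2), the vector $\kappa(w-z)$ approximates $\nabla H(x)$ with relative error $2^{-m}$.

Let $\mathcal T(Q)$ be the number of calls that suffice to go from any point $x_0$ to a point $x$ with

$$\|\nabla H(x)\|\le\frac\mu{16}\|x_0-x_H^*\|,\tag{9}$$

for every admissible $H$ with $\mu\ge\kappa/Q$. Gradient descent with relative error $1/2$ and step $1/(4\kappa+4\mu)$ shows that $\mathcal T$ is bounded for bounded $Q$. We claim that, for $1\le Q'\le Q$,

$$\mathcal T(Q)\le C\sqrt{Q/Q'}\,\big(\mathcal T(Q')+1+\log Q\big).\tag{10}$$

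Put $\lambda=Q'/\kappa$. In proving (10), we may assume that the parameter of the given function is less than $1/\lambda$.

**One long step.** Let $H$ be admissible with $\mu\le4/\lambda$. Apply (9), starting from $y$, to $H+\frac1{2\lambda}\|\cdot-y\|^2$. This costs $\mathcal T(Q')$ calls. If $P$ is the minimizer of that function, the result $x$ satisfies $\|x-P\|\le\|y-P\|/16$. With $g=\nabla H(x)$, it follows that $\|\lambda g+x-y\|\le\|x-y\|$. Since also $\|y-P\|\le\|y-x_H^*\|$, we get

$$\langle g,y-x\rangle\ge\frac\lambda2\|g\|^2,\qquad\|x-y\|\le2\|y-x_H^*\|.\tag{11}$$

**Outer loop.** Following Monteiro and Svaiter (2013), set $A_0=0$, $v_0=x_0$, and $A_k=A_{k-1}+\alpha_k$ with $\alpha_k^2=\lambda A_k$. Obtain $x_k$ by a long step from $(A_{k-1}x_{k-1}+\alpha_kv_{k-1})/A_k$. Then set $v_k=v_{k-1}-\alpha_k\tilde g_k$, where $\tilde g_k$ approximates $g_k=\nabla H(x_k)$ with relative error $\delta$.

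Let $S_k=A_k(H(x_k)-H^*)+\frac12\|v_k-x_H^*\|^2$. Convexity and (11) give

$$A_k(H(x_k)-H^*)+\tfrac12\|v_{k-1}-\alpha_kg_k-x_H^*\|^2\le S_{k-1}.$$

Hence $\|\alpha_kg_k\|\le2\sqrt{2S_{k-1}}$, and $\sqrt{S_k}\le(1+2\delta)\sqrt{S_{k-1}}$. For $m$ iterations, take $\delta=1/(4m)$, so that $S_m\le3S_0$.

Since $A_m\ge\lambda m^2/4$, some $m=O(1/\sqrt{\lambda\mu})$ divides the distance to $x_H^*$ by $1000$. Each iteration costs $\mathcal T(Q')+O(1+\log Q)$ calls.

**From distances to gradients.** Let $H_0=H$ and $\mu_i=4^i\mu$. Obtain $w_0$ by running the outer loop on $H_0$ from $x_0$. Then obtain $w_i$ by running it from $w_{i-1}$ on

$$H_i=H_{i-1}+\frac{3\mu_{i-1}}2\|\cdot-w_{i-1}\|^2,$$

which has parameter $\mu_i$. Stop at the first $I$ with $\mu_I\ge1/\lambda$. Let $x$ be the result of one long step on $H_I$ from $w_I$.

Put $r_i=\|w_i-x_{H_i}^*\|$. The minimizer of $H_i$ lies within $r_{i-1}$ of $w_{i-1}$, so $r_i\le r_{i-1}/1000$. With (11), this gives $\|x-w_i\|\le3r_i$ and $\|\nabla H_I(x)\|\le4\mu_Ir_I$. Therefore

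$$\|\nabla H(x)\|\le4\mu_Ir_I+9\sum_{i<I}\mu_ir_i\le10\mu r_0\le\frac\mu{100}\|x_0-x_H^*\|.$$

The numbers of long steps form a geometric series with sum $O(\sqrt{Q/Q'})$. This proves (10).

**Global complexity.** Take $Q'=\log^2Q$ in (10). Each application multiplies $1+\mathcal T(Q)/\sqrt Q$ by at most a constant, and $O(\log^*Q)$ applications bring $Q$ below a constant. Hence $\mathcal T(Q)\le\sqrt Q\,2^{O(1+\log^*Q)}$.

Finally, apply (9) with $c=x_0$ and $\mu=\varepsilon/R^2$. This gives $F(x)-f^*\le(1/2+1/512)\varepsilon$. One more call $z=\mathcal M(x,x)$ yields

$$f(z)-f^*\le F(x)-f^*+\frac{\theta^2\kappa}2\|x-p(x)\|^2\le\frac54\big(F(x)-f^*\big)\le\varepsilon.\qquad∎$$

## 6. Conclusion

No deterministic combination of extrapolation, warm starts and stopping criteria attains the rate of the exact accelerated proximal point algorithm for every linearly convergent inner solver. With solvers satisfying (S), a randomized outer loop does attain it. The separation is too small to matter numerically, but it shows that an optimal deterministic analysis must use more than the linear convergence of $\mathcal M$.

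We have not determined the exact overhead. It lies between $\sqrt{\log^*Q}$ and $2^{O(\log^*Q)}$ up to constants, and closing this gap remains open.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: crafting a more efficient Catalyst for convex optimization. *ICML*, 2022. arXiv:2206.08627.
- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 2014.
- R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.
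- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.
- A. Ivanova et al. Adaptive Catalyst for smooth convex optimization. *OPTIMA*, 2021.
- G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18, 2018.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
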